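# Which networks without inhibitory/negative connections can represent a ReLU?

Claude

*Autonomous unpublished manuscript*

## Abstract

How simple can a function be and still lie beyond every network without negative weights? Does the answer depend on the neuron? Wang et al. showed that XOR is out of reach for every non-decreasing activation. We determine exactly when XOR can be replaced by $\mathrm{ReLU}(t)=\max(t,0)$, a monotone convex function of one variable.

For a convex activation, the answer is governed by a number $\kappa\in[0,\frac12]$ that records where its tangent lines cross. The least error over all depths and widths lies between $\kappa/72$ and $\frac\kappa2\ln\frac e\kappa$, and both orders occur. The lower bound survives negative weights on the inputs. Consequently, input convex neural networks approximate all convex functions if and only if $\kappa=0$. We also show that bounded depth never helps: one neuron suffices, or the depth must tend to infinity, or no depth suffices.

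## 1 Introduction

What does a network lose with its negative weights? Wang et al. [1] answer that it can represent only order-preserving functions. Their argument assumes only that the activation is non-decreasing, so it treats all such activations alike.

For unconstrained networks nothing is lost by doing so, since every continuous non-polynomial activation is universal [2]. That theorem, however, differentiates the activation by subtracting one neuron from another. Without subtraction, it is unclear whether one kind of neuron can imitate another.

We settle this when the neuron to be imitated is a ReLU. For convex activations this is the decisive case. Networks that can imitate a ReLU are as expressive as those with any convex activation, and with signed input weights they approximate every convex function.

We prove a five-point inequality that holds at every depth and width, and match the resulting lower bound by a construction of width two (sec 3). We then derive geometric consequences, including a continuum of distinct representation spaces (sec 4). Finally, we complete the answer for all non-decreasing activations (sec 5).

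## 2 Related works

### 2.1 Monotone networks

With sigmoid or threshold activations, non-negative networks approximate every continuous monotone function [3, 4]. Sartor et al. [5] extend this to activations that saturate on alternating sides. With a convex activation the network is convex [4, 5, 7], and Bakaev et al. [6] show that with ReLU its gradient is also order-preserving. None of these obstructions applies to our target, because ReLU has all three properties.

### 2.2 Input convex neural networks

Input convex neural networks (ICNNs) [7] allow negative weights only on edges leaving the inputs. The closest results to ours are those of Chen et al. [8] and Huang et al. [9]. They prove universality for convex functions with ReLU and with softplus-type activations, respectively. In both cases one rescaled neuron already approximates ReLU. Later expressivity results [6, 10] fix the activation to be ReLU.

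A few failures follow from classical facts. For instance, non-negative networks of exponentials have all derivatives non-negative. To our knowledge, no necessary and sufficient condition was known.

We borrow four familiar devices: viewing residual layers as a flow [11], imitating the identity by a neuron with small weights [12], passing from a doubling condition to a power law [13], and using the Schwarzian derivative to control iterates [14].

## 3 Blunt activations cannot be sharpened

### 3.1 $\text{DNN}^+$, ICNN and bluntness

The activation $\phi:\mathbb R\to\mathbb R$ is always non-decreasing and non-affine. Until sec 5.2 it is also convex. Primes on convex functions denote right derivatives.

**Definition 3.1 (Networks).** The $\text{DNN}^+$s on $\mathbb R^n$ form the smallest class that contains the functions $\mathbf w\cdot\mathbf x+b$ with $\mathbf w\ge0$, and is closed under non-negative linear combinations and under $F\mapsto\phi\circ F$. ICNNs are defined in the same way, with $\mathbf w$ arbitrary. Depth is the largest number of nested applications of $\phi$. A class *represents* $f$ on a compact set if it approximates $f$ there uniformly, to any accuracy.

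This definition permits skip connections and a linear readout, so our lower bounds include the layered networks of [1]. Write $\mathrm{Err}^+(\phi)$ for the infimum of $\sup_{[-1,1]}|F-\mathrm{ReLU}|$ over all $\text{DNN}^+$s, and $\mathrm{Err}^{\rm ic}(\phi)$ for the infimum over all ICNNs.

**Definition 3.2 (Bluntness).** The bluntness $\kappa(\phi)$ is the largest $\kappa$ such that, for all $a<c$,
$$\int_a^c\big(\phi'(c)-\phi'(t)\big)\,dt\ \ge\ \kappa\,(c-a)\big(\phi'(c)-\phi'(a)\big).\tag{1}$$

If the tangents at $a$ and $c$ have different slopes and cross at abscissa $z$, then (1) says that $(z-a)/(c-a)\ge\kappa$. Equivalently, $z$ is the centre of mass of the measure $\phi''$ on $(a,c]$.

**Remark 1 (Smoothing).** Condition (1) is linear in $\phi$, invariant under translation, and unaffected by adding an affine function. It therefore passes to mollifications of $\phi$. For a smooth function, short intervals on which $\phi''>0$ give ratios tending to $\frac12$. Hence $0\le\kappa(\phi)\le\frac12$.

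**Remark 2 (Examples).**

- If $\phi$ is Lipschitz (ReLU, leaky ReLU, softplus), then $\phi''$ has finite mass. Letting $c\to\infty$ gives $\kappa=0$.
- If $\phi''$ is non-decreasing ($e^t$, or $t_+^\alpha$ with $\alpha\ge2$), then $\kappa=\frac12$.
- If $\phi=t_+^\alpha$ with $1<\alpha\le2$, then $\kappa=1-1/\alpha$. This value is attained at $a=0$, and taking $a<0$ increases the ratio. For $a>0$, the density $t^{\alpha-2}$ is $(t-a)^{\alpha-2}$ times a non-decreasing factor, which moves the centre of mass to the right.

### 3.2 ICNNs spread their curvature

Fix $\kappa=\kappa(\phi)$. For a convex $C^1$ function $f$ on $[-1,1]$, put
$$M(f)=f'(1)-f'(-1),\qquad E(f)=\int_{-1}^0\big(f'-f'(-1)\big)+\int_0^1\big(f'(1)-f'\big).$$
Thus $M$ is the total curvature, and $E$ weights curvature by its distance from $0$. Call $f$ *spread* if
$$E(f)\ge\frac{\kappa}{4+2\kappa}\,M(f).$$
Affine functions are spread. The property is preserved by reflection and by non-negative combinations.

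**Lemma 3.1 (Closure under activation).** Let $\phi$ be smooth, convex and non-decreasing, and let it satisfy (1). If $g$ is convex, $C^1$ and spread, then so is $\phi\circ g$.

*Proof.* Let $g$ attain its minimum $t_0$ at $x_0\in[-1,1]$. Set
$$\psi(t)=\phi(t)-\phi(t_0)-\phi'(t_0)(t-t_0).$$
Let $g_+(x)=g(\max(x,x_0))$ and $g_-(x)=g(\min(x,x_0))$. Both are convex, monotone and $C^1$, and
$$\phi\circ g=\text{const}+\phi'(t_0)\,g+\psi\circ g_++\psi\circ g_-.$$
The term $\phi'(t_0)g$ is spread because $\phi'(t_0)\ge0$. By reflection, it remains to treat $h=\psi\circ g_+$. We write $g$ for $g_+$ from now on.

The function $h$ is convex and $h'(-1)=0$. Put $B=\psi'(g(1))$, so that $M:=M(h)=Bg'(1)$. We may assume $M>0$. Choose $y$ with $\psi'(g(y))=B/2$. Applying (1) to $\psi$ on $[g(y),g(1)]$ and substituting $t=g(x)$ gives
$$\int_y^1(Bg'-h')\ \ge\ \frac\kappa2\int_y^1Bg'.\tag{2}$$

On $[y,1]$ we have both $Bg'\le2h'$ and $Bg'\le M$. Use the first bound where $x<0$ and the second where $x>0$. This shows that the left side of (2) is at most $E(h)$.

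To the left of $y$ we have $0\le h'\le M/2$. Therefore
$$\int_y^1Bg'\ \ge\ \int_y^1h'\ \ge\ \int_0^1h'-\frac M2\ \ge\ \frac M2-E(h).$$
So $E(h)\ge\frac\kappa2\big(\frac M2-E(h)\big)$, which says that $h$ is spread. ∎

**Theorem 3.1 (Five-point inequality).** Let $F$ be an ICNN of any depth, width and input dimension. For $\mathbf x,\mathbf u\in\mathbb R^n$, put
$$D(r)=F(\mathbf x+r\mathbf u)+F(\mathbf x-r\mathbf u)-2F(\mathbf x).$$
Then, with $\theta=\kappa/(4+\kappa)$,
$$D(r)\le r^{1+\theta}D(1)\qquad(0\le r\le1).\tag{3}$$

*Proof.* Inequality (3) survives pointwise limits, so by Remark 1 we may take $\phi$ smooth. By Lemma 3.1 and induction over the network, $f(s)=F(\mathbf x+sr\mathbf u)$ is spread for each $r>0$. We have $M(f)=rD'(r)$ and $E(f)=rD'(r)-D(r)$. Being spread thus reads $rD'(r)\ge(1+\theta)D(r)$. Hence $D(r)/r^{1+\theta}$ is non-decreasing. ∎

### 3.3 Bluntness determines the distance to ReLU

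**Theorem 3.2 (Main theorem).** For every convex, non-decreasing, non-affine $\phi$, with $\kappa=\kappa(\phi)$,
$$\frac\kappa{72}\ \le\ \mathrm{Err}^{\rm ic}(\phi)\ \le\ \mathrm{Err}^+(\phi)\ \le\ \frac\kappa2\ln\frac e\kappa .$$
The right side is read as $0$ when $\kappa=0$.

*Proof. Lower bound.* Take $x=0$, $u=1$ and $q=2^{-\theta}$. By (3), the linear functional $2D(\frac12)-qD(1)$ is at most $0$ on every ICNN. On ReLU it equals $1-q$. Its five coefficients have absolute values summing to $8$. So the error is at least
$$\frac{1-q}8\ge\frac\theta{16}\ge\frac\kappa{72}.$$

*Upper bound.* Take $a<c$ with $\Delta=\phi'(c)-\phi'(a)>0$ and crossing ratio $k=(z-a)/(c-a)\in(0,1)$. Define
$$v(t)=\frac{\phi(a+(c-a)t)-\phi(c)-\phi'(c)(c-a)(t-1)}{(c-a)\Delta}.$$
This function is convex and non-negative, with $v(0)=k$, $v'(0)=-1$ and $v(1)=0$. Hence $v\le k$ on $[0,1]$, and $v(t)\ge-t$ everywhere.

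Put $T=\ln(1/k)$ and $\tau=T/N$, with $N$ so large that $\tau\le\Delta/\phi'(c)\le1$. Then $g(t)=t+\tau v(t)$ is a $\text{DNN}^+$, because its linear term has coefficient $1-\tau\phi'(c)/\Delta\ge0$. Let $G$ be the $N$-fold composition of $g$.

The map $g$ is non-decreasing and fixes $1$. It sends $[0,1]$ into itself and moves each point there to the right by at most $\tau k$. Thus
$$0\le G(t)-t\le kT\qquad(0\le t\le1).$$
Since also $g(t)\ge(1-\tau)t$,
$$-k\le-(1-\tau)^N\le G(-1)\le G(t)\le G(0)\le kT\qquad(-1\le t\le0).$$
After adjusting the output bias, the error is at most $k(1+T)/2$. Let $k$ tend to $\kappa$. ∎

The skip connections in $G$ are dispensable. At a point $b$ where $\phi$ has a positive two-sided derivative, $(\phi(b+\delta t)-\phi(b))/(\delta\phi'(b))\to t$ locally uniformly as $\delta\downarrow0$. So layered networks of width two with a linear readout achieve the same bound.

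**Corollary 3.2.1 (Universality criterion).** The following are equivalent.

1. $\kappa(\phi)=0$.
2. ICNNs represent every continuous convex function on every compact convex set.
3. On every compact set, $\text{DNN}^+$s with activation $\phi$ represent the same functions as $\text{DNN}^+$s with ReLU.

*Proof.* Each of 2 and 3 implies 1 by the lower bound.

Assume 1. By the upper bound and the homogeneity of ReLU, each ReLU in a network can be replaced by a $\text{DNN}^+$ with activation $\phi$, with arbitrarily small error on a compact set. Conversely, on compact intervals $\phi$ is a uniform limit of constants plus non-negative combinations of shifted ReLUs. This gives 3.

For 2, a continuous convex function on a compact convex set is a uniform limit of maxima of affine functions. These maxima are ReLU ICNNs by repeated use of $\max(F,\ell)=\ell+\mathrm{ReLU}(F-\ell)$, as in [8]. ∎

Neither side of Theorem 3.2 can be improved by more than a constant factor.

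**Proposition 3.3 (Both orders occur).**

1. For $\phi=t_+^\alpha$ with $1<\alpha\le2$, we have $\mathrm{Err}^+(\phi)\le\kappa/2$.
2. For $\phi(t)=\int_0^t\exp(s_+^\beta)\,ds$ with $0<\beta\le\frac14$, we have $0<\kappa<\beta$ and $\mathrm{Err}^+(\phi)\ge\frac\kappa{96}\ln\frac1\kappa$.

### 3.4 Depth helps only in the limit

The construction above uses many layers. For some activations this cannot be avoided.

**Theorem 3.4 (One neuron or unbounded depth).** If ICNNs of some fixed depth and unrestricted width represent ReLU on $[-1,1]$, then so do the functions $c\,\phi(wt+b)+\ell(t)$, with $c,w>0$ and $\ell$ affine.

Moreover, let $\phi$ vanish on $(-\infty,0]$, and let $\phi''$ be the indicator of $[0,1]\cup[2,\infty)$. Then ICNNs represent all continuous convex functions, but at no fixed depth do they represent ReLU.

This activation is a squared ReLU with one straight segment inserted. The insertion makes a non-universal activation universal, although no rescaling of a single neuron approaches ReLU.

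### 3.5 Implication in neuroscience

Over their operating range, cortical firing rates are often modelled by a power law $t_+^\alpha$ with $\alpha\ge2$ [15]. Such neurons have the largest possible bluntness. In this model, no feedforward excitatory circuit can approximate a threshold-linear response arbitrarily well, even if it receives both ON and OFF copies of the stimulus.

For $\alpha=2$, one inhibitory connection is enough: $\big((t+\delta)_+^2-t_+^2\big)/(2\delta)$ is within $\delta/2$ of ReLU. So inhibition can be necessary for a response that never decreases and never saturates.

## 4 Geometric consequences in $\mathbb R^n$

We record three consequences for the shapes that networks can produce.

1. A blunt activation excludes every corner, in every direction.
2. A $\text{DNN}^+$ of one variable is never sharper than its neurons.
3. Decision boundaries do not depend on bluntness.

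**Corollary 4.1 (No corners).** If $\kappa(\phi)>0$, every function that ICNNs represent on a compact convex set is differentiable in its interior.

Thus ICNNs either represent all convex functions or represent no function with an interior corner.

**Proposition 4.2 (Bluntness is conserved).** If $\text{DNN}^+$s with activation $\phi$ represent a non-affine $f:\mathbb R\to\mathbb R$ on every compact interval, then $\kappa(f)\ge\kappa(\phi)$. In particular, the classes of such functions for the activations $t_+^\alpha$, $1\le\alpha\le2$, form a strictly decreasing chain.

**Proposition 4.3 (Decision boundaries).** Let $X_0,X_1\subset\mathbb R^n$ be non-empty and compact. Some $\text{DNN}^+$ is negative on $X_0$ and positive on $X_1$ if and only if no point of $X_1$ is coordinatewise at most a point of $\operatorname{conv}X_0$.

For ReLU this last statement is a routine separation argument. Because it holds for every convex activation, bluntness cannot be detected by classification problems of the kind studied in [1].

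## 5 Extension to other architectures and activations

### 5.1 Convolution, skip connections and pooling

Non-negative convolutions, average pooling and skip connections are non-negative linear combinations, so Theorem 3.1 covers them. Its proof also allows each neuron its own activation, provided all satisfy (1) with a common $\kappa$. Max pooling is different: $\max(t,0)$ is itself a pooling operation, so the lower bound does not extend to it.

### 5.2 All non-decreasing activations

We now drop convexity and continuity, leaving only the hypothesis of [1].

**Theorem 5.1 (Complete criterion).** Let $\phi$ be non-decreasing and non-affine. Then $\text{DNN}^+$s fail to represent ReLU on $[-1,1]$ if and only if $\phi$ is concave, or $\phi$ is convex with $\kappa(\phi)>0$.

## 6 Conclusion and Discussion

The XOR counterexample of [1] can be replaced by a single ReLU exactly for concave activations and for blunt convex ones (Theorem 5.1). In the convex case, bluntness fixes the best error up to a logarithmic factor, and that factor is necessary (Theorem 3.2, Proposition 3.3). The condition $\kappa=0$ plays the role for ICNNs that non-polynomiality plays for unconstrained shallow networks.

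Our quantitative upper bound concerns one variable. When $\kappa$ is small but positive, we do not know how the best error for a general convex Lipschitz function depends on the dimension.

## A Appendix - Proofs

### Proof of Proposition 3.3

*Part 1.* On $[0,1]$ we have $0\le t-t^\alpha\le\min\big(t,(\alpha-1)(1-t)\big)\le1-1/\alpha=\kappa$. So $t_+^\alpha+\kappa/2$ has error at most $\kappa/2$.

*Part 2.* Put $q=2^{-\beta}$. We claim that every $\text{DNN}^+$ of one variable satisfies
$$F'(y)\le F'(x)^{1-q}F'(z)^q\quad\text{whenever }0\le y-x\le z-y.\tag{4}$$

For $F=\phi$, this says $y_+^\beta\le(1-q)x_+^\beta+qz_+^\beta$. It is trivial if $y\le0$. If $x\le0<y$, it follows from $z\ge2y$. Otherwise, $(1-q)x^\beta+q(2y-x)^\beta$ is concave in $x\in[0,y]$ and equals $y^\beta$ at both ends, which again gives it.

Non-decreasing affine functions satisfy (4), and Hölder's inequality preserves it under non-negative combinations. A convex non-decreasing $g$ preserves the condition on $(x,y,z)$. So the chain rule passes (4) from $g$ to $\phi\circ g$, and the claim follows.

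Suppose $F$ has error $\delta/8$. Convexity gives
$$F'(-\tfrac14)\le\delta,\qquad F'(\tfrac14)\ge1-\delta,\qquad F'(\tfrac34)\le1+\delta.$$
Hence $1-\delta\le\delta^{1-q}(1+\delta)$. If $\delta\le\sqrt\beta$, then $\delta\le\frac12$, and since $1-q\ge\beta/2$,
$$\frac\beta4\ln\frac1\beta\le(1-q)\ln\frac1\delta\le\ln\frac{1+\delta}{1-\delta}\le3\delta.$$
The resulting bound $\delta\ge\frac\beta{12}\ln\frac1\beta$ also holds if $\delta>\sqrt\beta$. Thus $\mathrm{Err}^+(\phi)\ge\frac\beta{96}\ln\frac1\beta$, and $\kappa>0$ by Theorem 3.2.

Taking $a=0$ and $c\downarrow0$ in (1) gives $\kappa\le\beta/(1+\beta)$. Since $t\ln(1/t)$ increases on $(0,\frac14]$, the result follows. ∎

### Proof of Theorem 3.4

For convex $f:\mathbb R\to\mathbb R$, put $\mu_f(x,r)=f'(x+r)-f'(x-r)$. Call a family *diffuse* if for every $\eta\in(0,1)$ there is $s\in(0,1)$ such that
$$\mu_f(x,sr)\le\eta\,\mu_f(x,r)$$
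for all members $f$, all $x$ and all $r>0$. Diffuseness is preserved by finite unions, non-negative combinations, adding affine functions and mollification. For $C^1$ functions it is also preserved by affine changes of variable.

*Step 1: if $\{\phi\}$ is not diffuse, one neuron suffices.* There are $\eta>0$ and $x_j,r_j$ with $\mu_\phi(x_j,r_j/j)>\eta\,\mu_\phi(x_j,r_j)$. The functions
$$u_j(t)=\frac{\phi(x_j+r_jt)-\phi(x_j)-r_jt\,\phi'(x_j)}{r_j\,\mu_\phi(x_j,r_j)}$$
are 1-Lipschitz on $[-1,1]$ and vanish at $0$. They satisfy $u_j(t)+u_j(-t)\ge\eta(t-1/j)$ for $t\in[0,1]$. A subsequence therefore converges uniformly to a convex $u$ with a corner at $0$. As $\delta\downarrow0$, $u(\delta t)/\delta$ converges uniformly to a linear function plus a positive multiple of ReLU.

*Step 2: composition preserves diffuseness.* Let $\psi$ and $g$ range over diffuse families of convex $C^1$ functions, with $\psi$ non-decreasing. Put $f=\psi\circ g$. Given $\eta$, choose $s_0$ that works for both families, and let $s=\eta s_0^2$. By an affine change of variable, it suffices to prove $\mu_f(0,s)\le6\eta\,\mu_f(0,3)$.

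Let $I=[-1,1]$ and $m=\psi'\circ g$. Put
$$A=\max_I|g'|,\qquad m_0=\min_Im,\qquad B=\max_Im-m_0.$$
After a reflection we may assume $A=g'(1)$. Then $g(3)\ge g(1)+2A\ge\max_Ig$, so $f'(3)\ge(m_0+B)A$. At a minimizer of $g$ on $I$ we have $f'\le m_0A$. Also, $f-m_0g$ is convex on $I$. Hence
$$\mu_f(0,3)\ge AB,\qquad\mu_f(0,3)\ge m_0\,\mu_g(0,1).\tag{5}$$

Writing $f'=m\,(g'-g'(0))+m\,g'(0)$ gives
$$\mu_f(0,s)\le(m_0+B)\,\mu_g(0,s)+|g'(0)|\,|m(s)-m(-s)|.$$
Since $\mu_g(0,s)\le\eta\,\mu_g(0,1)\le2\eta A$, (5) bounds the first term by $3\eta\,\mu_f(0,3)$. If $|g'(0)|\le3\eta A$, the second term is at most $3\eta AB$.

Otherwise, because $\mu_g(0,s_0)\le2\eta A$, the derivative $g'$ has constant sign and modulus at least $\eta A$ on $[-s_0,s_0]$. So $g(I)$ contains the interval of radius $\rho=\eta As_0$ about $g(0)$, and $\mu_\psi(g(0),\rho)\le B$. The points $g(\pm s)$ lie within $As=s_0\rho$ of $g(0)$. Hence $|m(s)-m(-s)|\le\eta B$, and the second term is at most $\eta AB$. In both cases (5) finishes the step.

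*Step 3: if $\{\phi\}$ is diffuse, no fixed depth suffices.* By Step 2 and induction, the one-variable ICNNs of depth at most $L$ whose activations are mollifications of $\phi$ form a diffuse family. Its closure contains the ICNNs of depth at most $L$ with activation $\phi$. Suppose members $F_j$ converge to ReLU on $[-1,1]$. By convexity, their derivatives converge on $(-1,1)\setminus\{0\}$. Then $\mu_{F_j}(0,s/2)\le\eta\,\mu_{F_j}(0,1/2)$ gives $1\le\eta$ in the limit, a contradiction.

*Step 4: the example.* Taking $c=2$ and $a\uparrow1$ gives $\kappa=0$, so Corollary 3.2.1 applies.

Let $J=[0,1]\cup[2,\infty)$. Every interval of radius $\rho$ centred in $J$ meets $J$ in length at least $\rho/2$. So if $s\le\frac12$ and $\mu_\phi(x,sr)>0$, then $\mu_\phi(x,r)\ge r/4$. It follows that $\mu_\phi(x,sr)\le2sr\le8s\,\mu_\phi(x,r)$. Thus $\{\phi\}$ is diffuse, and Step 3 applies. ∎

### Proof of Corollary 4.1

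A represented function $f$ is convex and satisfies (3) on segments in its domain. Divide (3) by $r$ and let $r\downarrow0$. At an interior point this gives $f'(\mathbf x;\mathbf u)+f'(\mathbf x;-\mathbf u)=0$ for every direction $\mathbf u$. A convex function with two-sided directional derivatives in all directions at a point is differentiable there. ∎

### Proof of Proposition 4.2

First let $\phi$ be smooth and satisfy (1) with constant $\kappa$. We show that every $\text{DNN}^+$ of one variable satisfies (1) with the same constant. Only the step from $g$ to $\phi\circ g$ needs an argument.

Fix $a<c$, and let $\psi$ be $\phi$ minus its tangent at $g(a)$. Then $\phi\circ g$ is a constant plus a non-negative multiple of $g$ plus $h=\psi\circ g$. By (1) for $\psi$ and the convexity of $g$,
$$h(c)\le(1-\kappa)\big(g(c)-g(a)\big)\psi'(g(c))\le(1-\kappa)(c-a)h'(c).$$
Since $h(a)=h'(a)=0$, this is (1) for $h$ on $[a,c]$.

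For general $\phi$, the function $f$ is a locally uniform limit of networks with mollified activations. Condition (1) passes to the limit when $f$ is differentiable at $a$ and $c$. It extends to all $a<c$ by right continuity of $f'$.

Finally, let $1\le\alpha<\beta\le2$. The function $t_+^\beta$ is a positive multiple of $\int_0^\infty(t-b)_+^\alpha\,b^{\beta-\alpha-1}\,db$. So the activation $t_+^\alpha$ represents everything that $t_+^\beta$ does. The converse fails because $\kappa(t_+^\alpha)<\kappa(t_+^\beta)$. ∎

### Proof of Proposition 4.3

Necessity holds because $\text{DNN}^+$s are convex and order-preserving.

For sufficiency, strictly separate each point of $X_1$ from the closed convex set $\operatorname{conv}X_0-\mathbb R^n_{\ge0}$. By compactness, there are $\delta>0$ and finitely many affine $\ell_i$ with non-negative gradients such that every $\ell_i\le0$ on $X_0$ and $\max_i\ell_i\ge\delta$ on $X_1$.

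Choose $a$ with $\phi'(a)<\sup\phi'$, and let $b$ be the last point at which the tangent at $a$ touches the graph. Then $v(t)=\phi(b+t)-\phi(b)-\phi'(a)t$ is non-negative, vanishes at $0$, and is positive and increasing for $t>0$.

For small $\tau>0$, the map $t+\tau v(t)$ is a $\text{DNN}^+$. Its $N$-th iterate $G$ satisfies $G(t)\ge t$ everywhere, $G\le0$ on $(-\infty,0]$, and $G\ge N\tau v(\delta)$ on $[\delta,\infty)$. For large $N$, the network $\sum_iG\circ\ell_i-1$ separates the two sets. ∎

### Proof of Theorem 5.1

The convex case is Theorem 3.2. If $\phi$ is concave, so is every $\text{DNN}^+$, and ReLU is not represented. Suppose $\phi$ is neither.

Let $\mathcal U$ be the set of continuous functions on $\mathbb R$ that are locally uniform limits of $\text{DNN}^+$s. It is closed under composition, non-negative combinations and locally uniform limits. It contains the mollifications of $\phi$, because Riemann sums of a monotone function converge locally uniformly.

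Some mollification is neither convex nor concave. Otherwise $\phi$ would agree with a convex or concave function at its continuity points, and hence everywhere by monotonicity. Adding the identity gives a smooth $\psi\in\mathcal U$ with $\psi'\ge1$ whose second derivative takes both signs.

The Schwarzian derivative of $\psi$ is
$$S\psi=\frac{\psi'''}{\psi'}-\frac32\Big(\frac{\psi''}{\psi'}\Big)^2=-2\sqrt{\psi'}\,\Big(\frac1{\sqrt{\psi'}}\Big)''.$$
A positive non-constant function on $\mathbb R$ is not concave, so $S\psi(a)<0$ for some $a$.

For $\lambda>0$, put
$$\psi_{b,\lambda}(t)=\frac{\psi(b+\lambda t)-\psi(b)}{\lambda\psi'(b)}\in\mathcal U.$$
At $0$ it has value $0$, derivative $1$, second derivative $\lambda\psi''(b)/\psi'(b)$ and Schwarzian $\lambda^2S\psi(b)$. The last two quantities add when such maps are composed.

If $\psi''(a)=0$, let $h=\psi_{a,1}$. Otherwise choose $b,\lambda$ with $\lambda\psi''(b)/\psi'(b)=-\psi''(a)/\psi'(a)$, and let $h$ be $\psi_{a,1}$ composed with $N$ copies of $\psi_{b,\lambda/N}$. Then $h''(0)=0$ and $h'''(0)=S\psi(a)+\lambda^2S\psi(b)/N$, which is negative for large $N$. In either case,
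$$h(t)=t-\gamma t^3+O(t^4),\qquad\gamma>0.$$

For small $\eta>0$, the map $H=(1+\eta)h$ therefore has fixed points $p<0<q$, with $H(t)<t$ on $(p,0)$ and $H(t)>t$ on $(0,q)$. Its iterates tend to $p$ on the first interval and to $q$ on the second. After rescaling, we obtain $u_j\in\mathcal U$ that converge boundedly to the unit step on $[-2,2]\setminus\{0\}$. The functions $\int_0^1u_j(t-b)\,db$ lie in $\mathcal U$ and converge to ReLU uniformly on $[-1,1]$. ∎
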